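# Multiplicative Reweighting for Root-N Regression without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative reweighting (MR) lowers the weight of each training example exponentially in its cumulative loss. Its known recovery guarantee for least squares is one-dimensional and needs most labels to be exact. We ask what MR learns when every label is noisy and training never stops. We prove that, in any fixed dimension $d$ and after a tiny perturbation of the initial weights, MR discards all but $d$ examples and fits their noisy labels exactly. Nevertheless, its error is $O_P(N^{-1/2})$ uniformly over all iterations, and its limit is asymptotically normal. For Gaussian noise, the asymptotic variance is at most $4\ln 2$ times that of least squares, for every step size. For sharply peaked noise, the same algorithm attains the faster minimax exponent. Without the loss history, the error along the trajectory grows to $N^{-1/5-o(1)}$.

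## 1. Introduction

A common way to learn from noisy labels is to trust the examples that have small loss. Bar, Koren and Giryes [1] do this with the multiplicative weights rule, in a method called multiplicative reweighting (MR). For least squares, they prove that MR recovers the true parameter when the inputs are $\pm1$, a majority of the labels are exact, and the remaining labels are off by a common magnitude. They also note that the weights might degenerate onto a few examples, and they introduce a weight cap to prevent this.

We ask what this degeneration costs when no label is exact. One would expect it to be harmful. After $t$ iterations, MR weights the residuals by a Gaussian kernel with bandwidth $h$ of order $t^{-1/2}$. A regression estimator based on such a kernel has error of order $(Nh^3)^{-1/2}$, which grows as $h\to0$. It therefore seems that MR needs either the cap or a stopping rule.

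We show that the parametric rate requires neither.

- **The weights collapse.** MR converges to the exact fit through $d$ examples (Theorem 4.3).
- **The rate survives.** Under symmetric noise, the whole infinite trajectory stays within $O_P(N^{-1/2})$ of the truth. The limit obeys a central limit theorem with an explicit influence function (Theorem 4.4).
- **MR adapts to the noise.** If $\mathbb P(|\epsilon|\le u)$ scales as $u^\alpha$ with $\alpha\le2/3$, the error is $N^{-1/\alpha+o(1)}$. This exponent is optimal, and it is twice that of least absolute deviations (Theorem 4.6).
- **The loss history is responsible.** If the cumulative loss is replaced by $t$ times the current loss, the uniform root-$N$ bound fails by a power of $N$ (Theorem 4.7).

The reason is that cumulative losses center the kernel at the *average* of the past iterates. Iteration $t$ introduces a sampling error of order $N^{-1/2}t^{-1/4}$, but only a $1/t$ fraction of it enters the average, so these errors are summable. This argument ends near $t=N^2$, when few examples remain under the kernel. We control all later iterations by showing that the MR update is injective and expands volume.

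## 2. Related Work

**Reweighting with a shrinking bandwidth.** The closest algorithm is SVAM, of Mukhoty, Dey and Kar [2]. It alternates weighted least squares with Gaussian weights on the current residuals, and decreases the bandwidth geometrically. Under Gaussian noise without corruption, its guarantee in fixed dimension is an error of $O((\log N/N)^{1/4})$, and it covers bandwidths down to that same order. SVAM also tolerates adversarial labels, which we do not treat.

Kernel mode estimation and modal regression [3, 4, 5] have stochastic error $(Nh^3)^{-1/2}$, under conditions that include $Nh^5\to\infty$. A fixed bandwidth gives a classical root-$N$ M-estimator [6]. Our result gives the root-$N$ rate with no lower limit on the bandwidth. We know of no earlier result of this kind for Gaussian reweighting.

**Averaging.** That averaging can restore the parametric rate is familiar from stochastic approximation [7]. In the location model, MR is a discrete version of Eldan's stochastic localization [8] with the Brownian term removed.

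**Multiplicative weights dynamics.** Generic convergence to pure strategies is known for coordination games [9], and sparse limiting weights occur in bilevel data reweighting [10]. We borrow the idea of measuring volume in the space of cumulative losses from Cheung and Piliouras [11], who use it to prove chaos in zero-sum games. Here it gives a quantitative convergence bound.

**Exact fits and irregular noise.** Jacobi wrote the least squares solution as an average of exact fits through $d$ examples; see [12]. Least absolute deviations (LAD) is the classical example of an exact fit that is asymptotically normal [13]. For peaked noise, its rate is $N^{-1/(2\alpha)}$ [14], whereas the optimal rate is $N^{-1/\alpha}$ [15]. Estimators designed to adapt to unknown noise are studied in [16]. What is new in Theorem 4.6 is that untuned MR reaches the optimal exponent.

## 3. Multiplicative Reweighting with Least Squares

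The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $1\le i\le N$, and the matrix $X$ with rows $x_i^\top$ has rank $d$. Let $\ell_i(\theta)=\frac12(y_i-x_i^\top\theta)^2$. Given a step size $\eta>0$, MR iterates for $t\ge0$:

$$
\theta_{t+1}=\arg\min_\theta\sum_i w_{t,i}\ell_i(\theta),\qquad w_{t+1,i}=w_{t,i}\,e^{-\eta\ell_i(\theta_{t+1})}.
$$

Normalizing the weights would not change the iterates. We start from $w_{0,i}=e^{-\tau g_i}$, where the $g_i$ are standard Gaussians, independent of each other and of the data.

The case $\tau=0$ is the least squares algorithm of [1], written in dimension $d$. A small $\tau>0$ breaks ties. For example, the two examples $(1,1)$ and $(1,-1)$ keep equal weights forever when $\tau=0$.

A *basis* is a set $J$ of $d$ indices with $\det X_J\ne0$. Its *fit* is $\theta^J=X_J^{-1}y_J$. The data are in *general position* if $\ell_i(\theta^J)>0$ for every basis $J$ and every $i\notin J$.

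**Statistical model.** From Section 4.2 on, the examples are i.i.d. with $y=x^\top\theta^\star+\epsilon$. The noise $\epsilon$ is symmetric, independent of $x$, and has finite variance. The input $x$ is bounded, $\Sigma=\mathbb Exx^\top$ is invertible, and for some $\nu>0$ and a fixed $d$-set $J$,

$$
\mathbb P(0<|\det X_J|\le u)\le Cu^\nu\quad\text{for all }u>0. \tag{3.1}
$$

This holds when $x$ takes finitely many values. By the Carbery–Wright inequality [17], it also holds for inputs with a bounded density, with or without an intercept. The dimension, the distributions and $\eta$ are fixed as $N\to\infty$.

## 4. Theoretical Analysis

We first identify the limit of MR and then study its accuracy. Proofs are in Appendix A. Multiplying the labels by $\sqrt\eta$ reduces any step size to $\eta=1$, and the lemmas use this normalization.

### 4.1. Collapse of the Weights

Let $H_t=\sum_iw_{t,i}x_ix_i^\top$. We track the squared residuals weighted by their leverages:

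$$
\Lambda_t=\sum_i\big(w_{t,i}\,x_i^\top H_t^{-1}x_i\big)(y_i-x_i^\top\theta_{t+1})^2 .
$$

Each update expands volume by a factor of at least $1+\Lambda_t$, while the reachable volume grows only polynomially in $t$. This gives the first lemma.

**Lemma 4.1 (volume growth).** *Let $\tau>0$, $D=\binom{d+2}2$ and $B=\max_J\sum_i\ell_i(\theta^J)$. For each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-2\delta$ over the initial weights,*

$$
\sum_{s<t}\log(1+\Lambda_s)\le D\log\Big(\sqrt{D/\delta}+\frac{tB}\tau\Big)+\log\frac1\delta .
$$

So $\Lambda_t$ must become small at some time, and the next lemma shows that it then stays small. For data in general position, choose $K\ge\max\{2,B\}$ such that, for all bases $J\ne J'$,

$$
K^{-1}I\preceq X_J^\top X_J\preceq KI,\qquad K^{-1}\le\|\theta^J-\theta^{J'}\|\le K .
$$

**Lemma 4.2 (absorption).** *If $\Lambda_t\le(2K)^{-9}$, then $\sum_{s\ge t}\Lambda_s\le1$, and $\theta_s$ converges geometrically to the fit of a basis.*

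**Theorem 4.3 (collapse).** *Let the data be in general position and let $\eta,\tau>0$. Almost surely, $\theta_\infty=\lim_t\theta_t$ exists and equals $\theta^J$ for a basis $J$. The $d$ weights in $J$ have positive limits, and every other weight decays exponentially.*

### 4.2. Guarantees with Noise on Every Label

For integers $s\ge0$, define

$$
Z_s=\mathbb Ee^{-\eta s\epsilon^2/2},\qquad
\beta_s=\frac{\mathbb E[(\eta s\epsilon^2-1)e^{-\eta s\epsilon^2/2}]}{Z_s},\qquad
a_s=\frac1{s+1}\prod_{k>s}\Big(1+\frac{\beta_k}{k+1}\Big).
$$

Our main result says that MR has the influence function

$$
\psi(r)=r\sum_{s\ge0}\frac{a_s}{Z_s}\,e^{-\eta sr^2/2}.
$$

**Theorem 4.4 (root-$N$ accuracy at all times).** *Suppose $\epsilon$ has a Lipschitz density $f$ with $f(0)>0$. Let $\tau=N^{-A}$ for any fixed $A\ge2$. Then $\mathbb E\psi(\epsilon)^2<\infty$, and for every sequence $t_0=t_0(N)\ge1$,*

$$
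\sup_{t\ge t_0}\Big\|\theta_t-\theta^\star-\frac1N\sum_{i=1}^N\Sigma^{-1}x_i\psi(\epsilon_i)\Big\|
=O_P\big(N^{-1/2}t_0^{-1/4}+N^{-3/4}\log N\big). \tag{4.1}
$$

*In particular,*

$$
\sup_{t\ge1}\|\theta_t-\theta^\star\|=O_P(N^{-1/2}),\qquad
\sqrt N(\theta_\infty-\theta^\star)\Rightarrow\mathcal N\big(0,\ \mathbb E[\psi(\epsilon)^2]\,\Sigma^{-1}\big).
$$

*For the inputs $x\in\{\pm1\}$ of [1], the expansion (4.1) also holds with $\tau=0$.*

The final model is determined by $d$ examples, but the whole sample takes part in choosing them. For Gaussian noise, the loss of efficiency is bounded independently of the step size.

**Corollary 4.5 (efficiency).** *If $\epsilon\sim\mathcal N(0,\sigma^2)$, then for every $\eta>0$,*

$$
\sigma^2\le\mathbb E\psi(\epsilon)^2\le(4\ln2)\,\sigma^2 .
$$

*The lower bound is approached as $\eta\to\infty$, and the upper bound as $\eta\to0$.*

### 4.3. Guarantees for Peaked Noise

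Between smooth noise and the exact labels of [1] lie distributions under which many labels are almost exact. Suppose that, for some $c_0>0$,

$$
\mathbb P(|\epsilon|\le u)\sim c_0u^\alpha\ \text{ as }u\downarrow0,\qquad \sup_r\mathbb P(|\epsilon-r|\le u)\le Cu^\alpha\ \text{ for all }u>0. \tag{4.2}
$$

The noise in Theorem 4.4 satisfies (4.2) with $\alpha=1$.

**Theorem 4.6 (adaptation).** *Assume (4.2) with $0<\alpha<1$, and let $\tau=N^{-A}$ with $A\ge2$. If $\alpha>2/3$, assume also that $x$ takes finitely many values. Put $b_\alpha=1/\max\{\alpha,4\alpha-2\}$. For every $b<b_\alpha$,*

$$
\sup_{t\ge N^{2b_\alpha}}\|\theta_t-\theta^\star\|=o_P(N^{-b}).
$$

For every $\alpha<1$, the exponent $b_\alpha$ exceeds the LAD exponent $1/(2\alpha)$.

For $\alpha\le2/3$ it equals $1/\alpha$, which is minimax optimal. Indeed, the density proportional to $|r|^{\alpha-1}e^{-r^2}$ has squared Hellinger distance $O(|u|^\alpha)$ from its shift by $u$. Under this noise, two parameters separated by a small multiple of $N^{-1/\alpha}$ cannot be reliably distinguished.

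### 4.4. The Role of the Loss History

In their discussion of the logistic loss, the authors of [1] assume that at late times the cumulative loss can be replaced by $t$ times the current loss. For least squares, making this replacement in the algorithm changes its rate. Let $\tilde\theta_1$ be the least squares solution, and let $\tilde\theta_{t+1}$ be the weighted solution with weights $e^{-\eta t\ell_i(\tilde\theta_t)}$.

**Theorem 4.7 (no history).** *Let $x\in\{\pm1\}$, let the noise be Gaussian, and let $t=\lfloor N^b\rfloor$ with $0<b<2/5$. There are numbers $s_N\ge cN^{-1/2}t^{3/4}$, with $c>0$, such that $(\tilde\theta_t-\theta^\star)/s_N\Rightarrow\mathcal N(0,1)$. Consequently, for every $\gamma>0$,*

$$
\mathbb P\Big(\sup_t|\tilde\theta_t-\theta^\star|\ge N^{-1/5-\gamma}\Big)\to1 .
$$

## 5. Conclusion

MR with least squares ends by fitting $d$ noisy labels exactly, and its loss history keeps that fit root-$N$ accurate. The history also has a cost. The function $\psi$ contains the unbounded term $a_0r$, so under smooth noise the first, unweighted fit is never entirely forgotten.

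We have not removed the initial perturbation for general inputs, and we have not shown that the exponent in Theorem 4.6 is tight for $\alpha>2/3$. Asymmetric noise, growing dimension and the gradient descent version of MR also remain open.

## Appendix A. Proofs

### A.1. Relevant Definitions

We take $\eta=1$, except in Section A.7. For a basis $J$, put

$$
\pi_t(J)=\frac{(\det X_J)^2\prod_{i\in J}w_{t,i}}{\det H_t},\qquad q_J(\theta)=\|X_J(\theta-\theta^J)\|^2=2\sum_{i\in J}\ell_i(\theta).
$$

By the Cauchy–Binet formula, $\pi_t$ is a probability distribution. Differentiating that formula in $w_{t,i}$ gives $\sum_{J\ni i}\pi_t(J)=w_{t,i}x_i^\top H_t^{-1}x_i$. This proves the second identity below. The first is Jacobi's formula, which follows from Cramer's rule and Cauchy–Binet.

$$
\theta_{t+1}=\sum_J\pi_t(J)\theta^J,\qquad \Lambda_t=\sum_J\pi_t(J)q_J(\theta_{t+1}). \tag{A.1}
$$

The weight update gives $\pi_{t+1}(J)\propto\pi_t(J)e^{-q_J(\theta_{t+1})/2}$. By Jensen's inequality,

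$$
\frac{\det H_{t+1}}{\det H_t}=\sum_J\pi_t(J)e^{-q_J(\theta_{t+1})/2}\ge e^{-\Lambda_t/2}. \tag{A.2}
$$

In the statistical model, we subtract $X\theta^\star$ from the labels, so that $\theta^\star=0$. We write $\lambda=\log N$ and $\mathbb P_N$ for the sample average, and "w.h.p." means with probability tending to one. The constants $c,C>0$ may change from line to line and do not depend on $N$ or $t$.

### A.2. Proof of Lemma 4.1

In the coordinates $L=-\log w\in\mathbb R^N$, the update is the smooth map $F(L)=L+\ell(\theta(L))$. Here $\theta(L)$ is the weighted least squares solution and $\ell=(\ell_1,\dots,\ell_N)$.

*The map is injective.* Let $L'=F(L)$ and $\theta=\theta(L)$. The normal equations can be written as

$$
\sum_ie^{-L_i'+\ell_i(\theta)}\nabla\ell_i(\theta)=0 .
$$

Thus $\theta$ is the unique critical point of the strictly convex function $\sum_ie^{-L'_i+\ell_i(\cdot)}$. So $L'$ determines $\theta$, and hence also $L=L'-\ell(\theta)$.

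*The map expands volume.* Let $W$ and $R$ be the diagonal matrices of weights and residuals, and let $H=X^\top WX$. Differentiating the normal equations gives $d\theta=-H^{-1}X^\top RW\,dL$. Therefore

$$
F'(L)=I+M,\qquad M=RXH^{-1}X^\top RW .
$$

The matrix $W^{1/2}MW^{-1/2}$ is positive semidefinite with trace $\Lambda$. Hence $\det F'\ge1+\Lambda$.

*The reachable volume is small.* Since $\ell$ is a quadratic polynomial in $\theta$, its values span a subspace $V$ of dimension $k\le D$. The map $F$ preserves each coset of $V$. The range of $M$ lies in $V$, so the restriction of $F$ to a coset has the same Jacobian determinant as $F$. By (A.1) and convexity, each step has length at most $B$.

Condition on the component of $L_0=\tau g$ orthogonal to $V$. The component in $V$ has density at most $(2\pi\tau^2)^{-k/2}$. Let $E$ be the event that its norm is at most $\tau\sqrt{D/\delta}$, so that $\mathbb P(E)\ge1-\delta$.

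The $t$-th iterate of $F$ maps this ball injectively into a ball of radius $\tau\sqrt{D/\delta}+tB$. A $k$-dimensional ball of radius $r$ has volume at most $(2r)^k$. Changing variables gives

$$
\mathbb E\Big[\mathbf 1_E\prod_{s<t}(1+\Lambda_s)\Big]\le\Big(\sqrt{D/\delta}+\frac{tB}{\tau}\Big)^D .
$$

Markov's inequality completes the proof. ∎

### A.3. Proofs of Lemma 4.2 and Theorem 4.3

Let $\theta^J$ be the fit nearest to $\theta_{t+1}$, and put $\rho_s=1-\pi_s(J)$. Every other fit is at distance at least $1/(2K)$ from $\theta_{t+1}$. So (A.1) gives

$$
\rho_t\le4K^3\Lambda_t\le\frac1{128K^6}.
$$

Whenever $\rho_s\le1/(128K^6)$, we have $\|\theta_{s+1}-\theta^J\|\le K\rho_s$. Hence, for $J'\ne J$,

$$
q_J(\theta_{s+1})\le K^3\rho_s^2\le\frac1{8K^3},\qquad \frac1{4K^3}\le q_{J'}(\theta_{s+1})\le K^3 .
$$

It follows that $\Lambda_s\le2K^3\rho_s$, and that the odds $\rho_s/(1-\rho_s)$ are multiplied by at most $e^{-1/(16K^3)}$. By induction, this holds for all $s\ge t$. The convergence is therefore geometric, and

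$$
\sum_{s\ge t}\Lambda_s\le2K^3\cdot2\rho_t\cdot32K^3\le1 .
$$

This proves Lemma 4.2.

For the theorem, fix $\delta$ and choose $t$ so large that $t\log(1+(2K)^{-9})$ exceeds the bound in Lemma 4.1. With probability at least $1-2\delta$, Lemma 4.2 applies at some time before $t$. Since $\delta$ is arbitrary, almost surely the iterates converge geometrically to some $\theta^J$. The losses of the examples in $J$ are then summable. By general position, all other losses have positive limits. ∎

### A.4. The Late Iterations

Call a basis $J$ *heavy at time $T$* if $w_{T,i}>e^{-\lambda^2}$ for all $i\in J$.

**Lemma A.1.** *Assume (4.2) with $0<\alpha\le1$, and let $\tau=N^{-A}$. W.h.p., the following holds for all $T$, all $\|\theta'\|\le1$ and all $0\le\rho\le1/\lambda$. If $\det H_T\ge1$, and every basis that is heavy at time $T$ satisfies $\|\theta^J-\theta'\|\le\rho$, then*

$$
\sup_{t>T}\|\theta_t-\theta'\|\le\rho+e^{-\lambda^2/2}.
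$$

*Proof.* By (3.1), (4.2), the finite variance and union bounds, w.h.p.

$$
|\epsilon_i|\le N,\qquad w_{0,i}\le2,\qquad |\det X_J|\ge N^{-C},\qquad \ell_j(\theta^J)\ge N^{-C}
$$

for all $i$, all bases $J$ and all $j\notin J$. Thus $K$ and the norms of all fits are at most $N^C$.

Repeat the proof of Theorem 4.3 with $\delta=1/N$. The required $t$ is polynomial in $N$, so Lemmas 4.1 and 4.2 give, w.h.p.,

$$
\sum_{s=0}^\infty\log(1+\Lambda_s)\le C\lambda. \tag{A.3}
$$

We now use induction on $t\ge T$. Suppose that $\Lambda_s\le1$ for $T\le s<t$. For these $s$ we have $\Lambda_s\le2\log(1+\Lambda_s)$, so (A.2) and (A.3) give $\det H_t\ge N^{-C}$.

Weights never increase. Hence the bases that are not heavy at time $T$ have total $\pi_t$-mass at most $N^Ce^{-\lambda^2}$. By (A.1),

$$
\|\theta_{t+1}-\theta'\|\le\rho+e^{-\lambda^2/2},\qquad \Lambda_t\le C\rho^2+e^{-\lambda^2/2}\le1 .
$$

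This closes the induction. ∎

### A.5. The Early Iterations

For $t\ge1$, let

$$
h=h_t=t^{-1/2},\qquad m_t=\frac1t\sum_{s=1}^t\theta_s,\qquad S_t=\sum_{s=1}^t(\theta_s-m_t)(\theta_s-m_t)^\top .
$$

With $\Delta_t=\theta_{t+1}-m_t$, we have

$$
m_{t+1}=m_t+\frac{\Delta_t}{t+1},\qquad S_{t+1}=S_t+\frac t{t+1}\Delta_t\Delta_t^\top . \tag{A.4}
$$

For a vector $m$ and a matrix $S\succeq0$, define

$$
z=\frac{\epsilon-x^\top m}h,\quad \omega=e^{-z^2/2-x^\top Sx/2},\quad \hat H=\mathbb P_N[\omega xx^\top],\quad G_t(m,S)=h\hat H^{-1}\mathbb P_N[\omega zx].
$$

Completing the square in the cumulative loss shows that $w_{t,i}=w_{0,i}\,\omega_i$ at $(m,S)=(m_t,S_t)$. So $\Delta_t=G_t(m_t,S_t)$ when the initial weights are uniform. Put $\kappa_t=\sqrt{\lambda/(Nh^\alpha)}$.

**Lemma A.2.** *Under (4.2), w.h.p.,*

$$
\big|(\mathbb P_N-\mathbb E)[Q(x)\omega z^k]\big|\le Ch^\alpha\kappa_t
$$

*for all monomials $Q$ of degree at most four, all $k\in\{0,1,2\}$, all $t$ with $\kappa_t\le1$, all $\|m\|\le1$ and all $0\preceq S\preceq I$.*

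*Proof.* The summands are bounded. Splitting the range of $\epsilon$ into intervals of length $h$ and using (4.2) bounds their second moments by $Ch^\alpha$. For fixed parameters, Bernstein's inequality then gives the claim with failure probability below any prescribed power of $1/N$.

There are polynomially many values of $t$, and the summands are $N^C$-Lipschitz in $(m,S)$. A union bound over a net of polynomial size completes the proof. ∎

In the rest of this section and in Section A.6, the noise is as in Theorem 4.4, so $\alpha=1$. Set

$$
T=\lfloor N^2/\lambda^6\rfloor,\qquad e_t=h\kappa_t=\sqrt{\lambda/N}\;t^{-1/4},\qquad \xi_t=(Z_t\Sigma)^{-1}\mathbb P_N[x\epsilon e^{-t\epsilon^2/2}],
$$

where the last definition includes $t=0$. For $t\le T$, we have $\kappa_t\le1/\lambda$ and $e_t\ge1/N$.

**Lemma A.3.** *For all $t\ge1$, we have $ch\le Z_t\le Ch$ and $|\beta_t|\le Ch$. There is $r_0>0$ such that, w.h.p., the following hold for $1\le t\le T$, $\|m\|\le r_0$ and $0\preceq S\preceq I$:*

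1. *$\hat H\succeq chI$ and $\|\xi_t\|\le Ce_t$.*
2. *$\|G_t\|+\|\partial_SG_t\|\le C(h\|m\|+e_t)$ and $\|\partial_mG_t\|\le C(h+\kappa_t)$.*
3. *$G_t(0,0)=\xi_t+O(\lambda/N)$ and $\partial_mG_t(m,0)=\beta_tI+O(\|m\|+\kappa_t)$.*

*Proof.* Conditionally on $x$,

$$
\mathbb E[z^ke^{-z^2/2}\mid x]=h\int u^ke^{-u^2/2}f(x^\top m+hu)\,du .
$$

This is $O(h)$, and it differs from its value at $m=0$ by $O(h\|m\|)$. For $k=0$, it is at least $ch$ if $r_0$ is small. For $k=1$, it vanishes at $m=0$ by symmetry.

The functions $ue^{-u^2/2}$ and $(u^2-1)e^{-u^2/2}$ integrate to zero. Since $f$ is Lipschitz, the corresponding conditional expectations are $O(h^2)$.

These facts give the bounds on $Z_t$ and $\beta_t$. Together with Lemma A.2, they give item 1 and

$$
\begin{aligned}
\mathbb P_N[Q\omega]&=O(h),\\
\mathbb P_N[Q\omega z]&=O(h\min\{\|m\|,h\}+e_t),\\
\mathbb P_N[Q\omega(z^2-1)]&=O(h^2+e_t).
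\end{aligned}
$$

Direct differentiation gives

$$
\begin{aligned}
\partial_mG_t[v]&=\hat H^{-1}\mathbb P_N[\omega(z^2-1)xx^\top]v-h^{-1}\hat H^{-1}\mathbb P_N[\omega z(x^\top v)xx^\top]G_t,\\
\partial_SG_t[E]&=-\tfrac h2\hat H^{-1}\mathbb P_N[\omega z(x^\top Ex)x]+\tfrac12\hat H^{-1}\mathbb P_N[\omega(x^\top Ex)xx^\top]G_t .
\end{aligned} \tag{A.5}
$$

Substituting the estimates proves item 2. In particular, the second term of $\partial_mG_t$ has norm $O((\min\{\|m\|,h\}+\kappa_t)^2)$.

At $S=0$, the matrices $\hat H$ and $\mathbb P_N[\omega(z^2-1)xx^\top]$ equal $Z_t\Sigma$ and $\beta_tZ_t\Sigma$, respectively, up to $O(h\|m\|+e_t)$. Since $e_t\kappa_t=\lambda/N$, item 3 follows. ∎

### A.6. Proof of Theorem 4.4

Call initial weights $u\in[0,2]^N$ *admissible* if

$$
\sum_i|u_i-1|(1+|\epsilon_i|)\le2d .
$$

The uniform weights are admissible, and w.h.p. so are the perturbed ones.

Compared with uniform weights, admissible weights change $\theta_1$ and each average in Lemma A.2 by $O(1/N)$. In the range of Lemma A.3, we therefore have

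$$
\Delta_t=G_t(m_t,S_t)+O(1/N).
$$

By Chebyshev's inequality, w.h.p. $\|\xi_0\|\le e_1$ and $\theta_1=\xi_0+O(\lambda/N)$. On these events, Steps 1 and 3 below are deterministic and hold for all admissible weights at once.

**Step 1: linearization up to time $T$.** As long as Lemma A.3 applies, (A.4) gives

$$
\|m_{t+1}\|\le(1+Ct^{-3/2})\|m_t\|+Ce_t/t .
$$

Since $\sum_te_t/t\le Ce_1$, induction shows that the lemma applies for all $t\le T$, and that

$$
\|m_t\|\le Ce_1,\qquad\|\Delta_t\|\le Ce_t,\qquad\|S_t\|\le C\sum_{s\le t}e_s^2\le C\kappa_t^2 . \tag{A.6}
$$

By items 2 and 3 of the lemma, $\Delta_t-\beta_tm_t-\xi_t=O(e_1\kappa_t)$. This difference is also $O(e_t)$, because each of its three terms is. Hence

$$
\|\Delta_t-\beta_tm_t-\xi_t\|\le C\lambda N^{-3/4}\min\{t/N,\,N/t\}^{1/4}. \tag{A.7}
$$

Define a linear process for all $t\ge1$ by $\bar m_1=\bar\theta_1=\xi_0$ and

$$
\bar\theta_{t+1}=(1+\beta_t)\bar m_t+\xi_t,\qquad \bar m_{t+1}=\bar m_t+\frac{\beta_t\bar m_t+\xi_t}{t+1}.
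$$

Both $\sum_t|\beta_t|/t$ and $\sum_tt^{-1}\min\{t/N,N/t\}^{1/4}$ are bounded. Subtracting the recursions and using (A.7) gives

$$
\max_{t\le T}\big(\|m_t-\bar m_t\|+\|\theta_t-\bar\theta_t\|\big)\le C\lambda N^{-3/4}. \tag{A.8}
$$

**Step 2: the linear process.** Solving its recursion gives

$$
\bar m_t=\sum_{s<t}\frac{\xi_s}{s+1}\prod_{k=s+1}^{t-1}\Big(1+\frac{\beta_k}{k+1}\Big).
$$

The products are bounded, and each is within $O(t^{-1/2})$ of its infinite version.

The variable $\epsilon e^{-s\epsilon^2/2}/Z_s$ is centered and has $L^2$ norm at most $C(s+1)^{-1/4}$. Thus the series for $\psi(\epsilon)$ converges in $L^2$, and $\mathbb E\|\xi_s\|\le CN^{-1/2}(s+1)^{-1/4}$. Put

$$
\bar\theta_\infty=\sum_{s\ge0}a_s\xi_s=\Sigma^{-1}\mathbb P_N[x\psi(\epsilon)].
$$

We also need a maximal inequality for $\xi_t$. For real $v\ge1$, let $\zeta(v)=\mathbb P_N[x\sqrt v\,\epsilon e^{-v\epsilon^2/2}]$. Then $\|\xi_t\|\le C\|\zeta(t)\|$, and $\zeta(v)\to0$ as $v\to\infty$. The summands of $\zeta'(v)$ are centered, with second moment $O(v^{-5/2})$. Hence

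$$
\mathbb E\sup_{t\ge t_0}\|\xi_t\|\le C\int_{t_0}^\infty\mathbb E\|\zeta'(v)\|\,dv\le CN^{-1/2}t_0^{-1/4}.
$$

Combining these bounds yields

$$
\mathbb E\sup_{t\ge t_0}\big(\|\bar m_t-\bar\theta_\infty\|+\|\bar\theta_t-\bar\theta_\infty\|\big)\le CN^{-1/2}t_0^{-1/4}. \tag{A.9}
$$

By (A.8) and (A.9), the expansion (4.1) follows once we show that, w.h.p.,

$$
\sup_{t>T}\|\theta_t-m_T\|\le2N^{-3/4}. \tag{A.10}
$$

**Step 3: stability.** Compare two admissible initializations. Write $\delta m_t$, $\delta S_t$ and $\delta\Delta_t$ for the norms of the differences between the two runs. Initially, $\delta m_1\le C/N$ and $\delta S_1=0$. Lemma A.3, (A.4) and (A.6) give

$$
\begin{aligned}
\delta\Delta_t&\le C\big((h_t+\kappa_t)\,\delta m_t+e_t\,\delta S_t+1/N\big),\\
\delta m_{t+1}&\le\delta m_t+\delta\Delta_t/t,\\
\delta S_{t+1}&\le\delta S_t+Ce_t\,\delta\Delta_t .
\end{aligned}
$$

Suppose that $e_s\,\delta S_s\le1/N$ for all $s\le t$. Since $\sum_{s\le T}(h_s+\kappa_s)/s\le C$, Grönwall's inequality gives $\delta m_s+\delta\Delta_s\le C\lambda/N$ for $s\le t$. Then

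$$
e_{t+1}\,\delta S_{t+1}\le\frac{C\lambda}N\,e_t\sum_{s\le t}e_s\le\frac{C\lambda\kappa_t^2}N\le\frac1N .
$$

By induction, $\delta m_T\le C\lambda/N$.

**Step 4: heavy bases are well conditioned.** Let $J$ be heavy at time $T$ in the perturbed run. Each $i\in J$ satisfies

$$
|\epsilon_i-x_i^\top m_T|\le2\lambda h_T\le3\lambda^4/N ,
$$

and so $|\epsilon_i|\le1$. The initial weights that equal zero on $J$ and one elsewhere are therefore admissible. Let $m_T^{(J)}$ be the average iterate from that initialization. By Step 3,

$$
|\epsilon_i-x_i^\top m_T^{(J)}|\le4\lambda^4/N\quad\text{for all }i\in J. \tag{A.11}
$$

For any fixed $d$-set $J$, define $m_T^{(J)}$ in the same way, setting it to zero if the remaining inputs do not span $\mathbb R^d$. It is independent of the examples in $J$. By (3.1) and the boundedness of $f$, the probability that both (A.11) and $0<|\det X_J|\le N^{-1/8}$ hold is at most $C(\lambda^4/N)^dN^{-\nu/8}$. The sum over all $J$ tends to zero.

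Hence, w.h.p., every heavy basis has $\|X_J^{-1}\|\le CN^{1/8}$, and therefore

$$
\|\theta^J-m_T\|\le C\lambda^4N^{-7/8}\le N^{-3/4}.
$$

Also $H_T\succeq cNh_TI\succeq I$. Lemma A.1 now gives (A.10), and with it (4.1). The data are almost surely in general position, so $\theta_\infty$ exists by Theorem 4.3. Its limit law follows from the central limit theorem for $\bar\theta_\infty$.

**Step 5: the case $x=\pm1$ and $\tau=0$.** Only (A.10) needs a different proof. Multiplying each example by $x_i$, we may assume $x_i=1$. Then $\theta_{t+1}=\Psi_t(m_t)$, where $\Psi_t(m)$ is the mean of the $\epsilon_i$ under the distribution $p_i\propto e^{-t(\epsilon_i-m)^2/2}$. The derivative of $\Psi_t$ is $t$ times a variance, so $\Psi_t$ is nondecreasing.

W.h.p., the labels are bounded by $N$ and are at least $N^{-3}$ apart. Also w.h.p., every $m$ in a fixed neighborhood of zero has a label within $\lambda^2/N$ on each side. Since the entropy of $p$ is at most $\lambda$,

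$$
\sum_ip_i(\epsilon_i-m)^2\le\min_i(\epsilon_i-m)^2+2\lambda/t .
$$

So $|\Delta_t|\le\lambda^4/N$ for $t\ge T$, as long as $m_t$ stays in that neighborhood. By (A.4), both $m_t$ and $\theta_{t+1}$ remain within $C\lambda^5/N$ of $m_T$ until time $T'=N^7$.

Let $\epsilon_-\le m_{T'}<\epsilon_+$ be consecutive labels, and put $\gamma=N^{-3}/4$. The point $\epsilon_\pm\pm\gamma$ is at distance $\gamma$ from $\epsilon_\pm$ and at distance at least $3\gamma$ from every other label. For $t\ge T'$, it follows that

$$
|\Psi_t(\epsilon_\pm\pm\gamma)-\epsilon_\pm|\le2N^2e^{-4t\gamma^2}<\gamma .
$$

By monotonicity, $\Psi_t$ maps $[\epsilon_--\gamma,\epsilon_++\gamma]$ into itself. All later averages and iterates stay in this interval, whose length is $O(\lambda^2/N)$. This proves (A.10). ∎

### A.7. Proof of Corollary 4.5

Rescale so that $\sigma=1$, which replaces $\eta$ by $\eta\sigma^2$. Then $Z_s=(1+\eta s)^{-1/2}$ and $\beta_s=-1/(1+\eta s)$, so

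$$
1+\frac{\beta_k}{k+1}=\frac{k\,(1+\eta(k+1))}{(k+1)(1+\eta k)} .
$$

The product telescopes, giving $a_s=\eta/(1+\eta(s+1))$.

Let $U,U'$ be independent with density $(1+u)^{-2}$ on $(0,\infty)$. Let $U_\eta,U'_\eta$ be their values rounded down to multiples of $\eta$. The formula for $a_s$ says that

$$
\psi(r)=\mathbb E\big[r(1+U_\eta)^{3/2}e^{-U_\eta r^2/2}\big].
$$

A Gaussian integral then gives

$$
\mathbb E\psi(\epsilon)^2=\mathbb E\,\Gamma(U_\eta,U_\eta'),\qquad \Gamma(u,v)=\Big(\frac{(1+u)(1+v)}{1+u+v}\Big)^{3/2}.
$$

The function $\Gamma$ is nondecreasing in each variable. So the variance lies between $\Gamma(0,0)=1$ and $\mathbb E\,\Gamma(U,U')$. Integrating in $v$ and then substituting $z=\sqrt{1+u}$, we obtain

$$
\mathbb E\,\Gamma(U,U')=\int_0^\infty\frac{2\big(1-(1+u)^{-1/2}\big)}{u\sqrt{1+u}}\,du=\int_1^\infty\frac{4\,dz}{z(z+1)}=4\ln2 .
$$

Both limits follow by dominated convergence. ∎

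### A.8. Proof of Theorem 4.6

Fix $0<b<b_\alpha$, and now let $T=\lceil N^{2b}\rceil$. Then $\kappa_T\le N^{-c}$.

Integration by parts, (4.2) and dominated convergence give, for $k\in\{0,2\}$ and $h\to0$,

$$
\mathbb E\big[(\epsilon/h)^ke^{-\epsilon^2/(2h^2)}\big]\sim c_0\alpha h^\alpha\int_0^\infty u^{k+\alpha-1}e^{-u^2/2}\,du .
$$

Thus $Z_t\asymp h^\alpha$ and $\beta_t\to\alpha-1$.

Write $v=\|m\|/h$. A Taylor expansion in $x^\top m/h$, with the remainder bounded through (4.2), gives

$$
\mathbb E[e^{-z^2/2}\mid x]=Z_t(1+O(v)),\qquad \mathbb E[ze^{-z^2/2}\mid x]=Z_t\big(\beta_tx^\top m/h+O(v^2)\big).
$$

The matrix $\mathbb E[e^{-x^\top Sx/2}xx^\top]$ cancels from the leading term of $G_t$. W.h.p., the initial perturbation changes the averages in Lemma A.2 by $O(1/N)$, which is $O(h^\alpha\kappa_t)$.

Put $v_t=\|m_t\|/h_t$. W.h.p., $v_1\le C\kappa_1$. Moreover, as long as $t\le T$, $v_t\le1/\lambda$ and $S_t\preceq I$,

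$$
H_t\succeq cNh_t^\alpha I,\qquad \Delta_t=\beta_tm_t+O\big(h_t(v_t^2+\kappa_t)\big).
$$

By (A.4),

$$
v_{t+1}\le\sqrt{1+1/t}\,\Big(1+\frac{\beta_t+C/\lambda}{t+1}\Big)v_t+\frac{C\kappa_t}t .
$$

Because $\beta_t\to\alpha-1$, the product of these multipliers from time $s$ to time $t\le T$ is at most $N^{o(1)}(t/s)^{\alpha-1/2}$. Therefore

$$
v_t\le N^{-1/2+o(1)}\sum_{s\le t}s^{\alpha/4-1}(t/s)^{\alpha-1/2}\le N^{-1/2+o(1)}\,t^{1/(4b_\alpha)}\le N^{-c}.
$$

Also $\|S_t\|\le C\sum_{s<t}(v_s+\kappa_s)^2/s=o(1)$. By induction, these bounds hold up to time $T$.

In particular, $\det H_T\ge1$, and every member of a heavy basis has $|\epsilon_i|\le3\lambda N^{-b}$. It remains to bound the fits of the heavy bases.

- If $x$ takes finitely many values, then $\|X_J^{-1}\|\le C$. So heavy bases satisfy $\|\theta^J\|\le C\lambda N^{-b}$.
- If $\alpha\le2/3$, put $\gamma=2d(1-\alpha b)/\nu$. Consider bases with $|\det X_J|\le N^{-\gamma}$ whose members all satisfy $|\epsilon_i|\le3\lambda N^{-b}$. Their expected number is at most $C(\lambda N^{1-\alpha b})^dN^{-\nu\gamma}$, which tends to zero. So, w.h.p., heavy bases satisfy $\|\theta^J\|\le C\lambda N^{\gamma-b}$. Here $\gamma\to0$ as $b\uparrow b_\alpha=1/\alpha$.

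In both cases, apply Lemma A.1 with $\theta'=0$, taking $b$ arbitrarily close to $b_\alpha$. ∎

### A.9. Proof of Theorem 4.7

As in Step 5 above, we may assume $x_i=1$. The recursion is $\tilde\theta_{s+1}=\tilde\theta_s+G_s(\tilde\theta_s,0)$.

By (A.5), $1+\partial_mG_s(m,0)$ is the $\omega$-weighted sample variance of $z$. For Gaussian noise of variance $\sigma^2$, its population value is $1+\beta_s$ for every $m$, where $\beta_s=-1/(1+s\sigma^2)$. Lemmas A.2 and A.3 therefore give, as long as $|\tilde\theta_s|\le r_0$,

$$
\tilde\theta_{s+1}=(1+\beta_s)\tilde\theta_s+\xi_s+O(\kappa_s|\tilde\theta_s|+\lambda/N).
$$

Since $b<2/5$, we have $\sum_{s\le t}\kappa_s\le C\sqrt{\lambda/N}\,t^{5/4}\le N^{-c}$. Also $0<1+\beta_s<1$. Induction then gives, for $s\le t$,

$$
|\tilde\theta_s|\le C\sum_{k\le t}e_k\le C\sqrt{\lambda/N}\,t^{3/4}=o(1).
$$

The accumulated remainders and the contribution of $\tilde\theta_1$ are thus $o_P(N^{-1/2}t^{3/4})$. Up to an error of this size, $\tilde\theta_t=\mathbb P_N\tilde\psi(\epsilon)$, where

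$$
\tilde\psi(r)=\sum_{s=1}^{t-1}\frac{re^{-sr^2/2}}{Z_s}\prod_{k=s+1}^{t-1}(1+\beta_k).
$$

Each term is bounded and has the sign of $r$. If $h_t\le|r|\le2h_t$, each term with $s\ge t/2$ has magnitude at least $c$. The noise falls in this range with probability at least $ch_t$. Hence

$$
|\tilde\psi|\le Ct,\qquad \mathbb E\tilde\psi(\epsilon)=0,\qquad \mathbb E\tilde\psi(\epsilon)^2\ge ct^{3/2}.
$$

Since $t=o(\sqrt N\,t^{3/4})$, Lindeberg's theorem applies with $s_N^2=\mathbb E\tilde\psi(\epsilon)^2/N$. Taking $b$ close to $2/5$ gives the last claim. ∎
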